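# A Short Convergence Proof for the Aggregate Constraint-Shifting Homotopy Method with Bounded and Regular Shifted Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Liou stated that, from almost every starting point, their aggregate constraint-shifting homotopy has a smooth path approaching $\mu=0$ whose limit points there are K-K-T points. Their shift parameter is meant to be chosen so that all shifted sets are nonempty, bounded, connected, and regular. We give a short proof for every such parameter, using only boundedness and regularity. After the multipliers are eliminated, the path lies in a level set of one explicit map, and Sard's theorem and one compactness lemma suffice. We also show that such a parameter need not exist: with only its two displayed assumptions, the theorem is false. Neither of our two hypotheses can be dropped.

## 1. Introduction

Let $R^m_+$ be the nonnegative orthant of $R^m$. We study the program

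$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ (i=1,\dots,m),\qquad h_j(x)=0\ (j=1,\dots,l),\tag{1}$$

where $f,g_i,h_j:R^n\to R$ are of class $C^3$. Put $g=\max_i g_i$ and

$$X=\{g\le0\},\quad \Omega=\{g\le 0,\ h=0\},\quad \Omega^0=\{g<0,\ h=0\},\quad I(x)=\{i: g_i(x)=0\}.$$

With $\nabla h=(\nabla h_1,\dots,\nabla h_l)$, the K-K-T system of (1) is

$$\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\nabla h(x)z=0,\qquad x\in\Omega,\quad \lambda\in R^m_+,\quad \lambda_ig_i(x)=0.\tag{2}$$

Globally convergent homotopy methods go back to Kellogg, Li, and Yorke [1], Smale [2], and Chow, Mallet-Paret, and Yorke [3]. In the 1990s, combined homotopies were developed for convex programs [4] and, under a normal cone condition, for nonconvex ones [5]. Yu, Feng, and Zhang [6] then merged the inequalities into one aggregate constraint. Infeasible starting points were treated by Yu and Shang [7] and by Yang, Yu, and Xu [8, 9].

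In 2020, Zhu and Liou [10] combined aggregation with shifting. Their Theorem 1 asserts convergence without a cone condition, under assumptions (A1) and (A2) below, for a parameter $\theta$ chosen to make the shifted sets well behaved. We call a parameter with the required properties *admissible*.

We prove the theorem for every admissible $\theta$, and in fact under weaker hypotheses. We do not prove it from (A1) and (A2) alone, because that statement is false. It fails for a convex problem in one variable (Example 1). It can fail for every convex shift function compatible with a given starting point (Example 2), and it can fail from strictly feasible starting points (Example 3). Failures of other infeasible interior-point methods were found by Wächter and Biegler [11].

The simplification is to solve the homotopy equation for the starting point. This removes the parametrized Sard theorem, both Jacobian computations, and the five-case analysis of the end of the path in [10]. None of the lemmas on shifted constraints in [10] is invoked.

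The ingredients are classical. Following the preimage of a regular value is the method of [1]. Eliminating the multipliers is the usual passage between perturbed K-K-T systems and barrier or penalty functions [12, 13]. The use of convexity at $\mu=1$ follows the combined homotopy arguments of [4, 5]. Hypotheses on all the shifted sets are also familiar in constraint shifting (cf. [7, 9]).

Section 2 sets up the homotopy and the assumptions. Section 3 contains the proof and the counterexamples. Section 4 describes the equation to be traced numerically.

## 2. Preliminaries

The displayed assumptions of [10] are the following.

**(A1)** $\Omega$ is bounded and connected, and $\Omega^0\ne\emptyset$.

**(A2)** At each $x\in\Omega$, the relation $\sum_{i\in I(x)}\alpha_i\nabla g_i(x)+\nabla h(x)\beta=0$ with $\alpha\ge0$ forces $\alpha=0$ and $\beta=0$.

For $t>0$, the aggregate function is $g(x,t)=t\ln\sum_i\exp(g_i(x)/t)$. Directly from the definition,

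$$g(x)\le g(x,t)\le g(x)+t\ln m,\qquad \nabla_xg(x,t)=\sum_i e^{(g_i(x)-g(x,t))/t}\,\nabla g_i(x).\tag{3}$$

Fix a convex $C^3$ function $\phi$ and numbers $\theta\in(0,1)$ and $\eta>0$. The shifted constraint of [10] is $\tilde g(x,t)=t\phi(x)+(\theta-t)g(x,t)$. For $0<\mu\le1$, write

$$G(x,\mu)=\tilde g(x,\mu\theta)=\theta\,[\mu\phi(x)+(1-\mu)g(x,\mu\theta)],$$

and let $\nabla G$ denote the gradient in $x$. The shifted sets are $\Omega_{\mu\theta}=\{x:G(x,\mu)\le0\}$ and $\Omega^0_{\mu\theta}=\{x:G(x,\mu)<0\}$. In particular, $\Omega_\theta=\{\phi\le0\}$ and $\Omega_\theta^0=\{\phi<0\}$. Since $G>0$ wherever $\phi$ and $g$ are both positive,

$$\Omega_{\mu\theta}\subset X\cup\Omega_\theta.\tag{4}$$

Given $x^0\in\Omega^0_\theta$, the homotopy equation for $w=(x,y,z)\in R^n\times R_+\times R^l$ and $\mu\in(0,1]$ is

$$H(w,\mu)=\begin{pmatrix}(1-\mu)[\nabla f(x)+y\nabla G(x,\mu)+\nabla h(x)z]+\mu(x-x^0)\\ yG(x,\mu)+\mu\eta\\ h(x)-\mu z\end{pmatrix}=0.\tag{5}$$

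There is one aggregate constraint, so $y$ is a scalar; Remark 2 covers the vector notation of [10]. At $\mu=1$ the only solution is $w^0=(x^0,-\eta/G(x^0,1),h(x^0))$. Thus "almost all $w^0$" means almost all $x^0$.

Call $\theta$ **admissible** if, for every $\mu\in(0,1]$, the set $\Omega_{\mu\theta}$ is bounded and connected, $\Omega^0_{\mu\theta}\neq\emptyset$, and $\nabla G(x,\mu)\ne0$ wherever $G(x,\mu)=0$.

In [10], $\theta$ is defined as the least of three thresholds in order to secure these properties and a further independence property. That definition is circular, because $\tilde g$, and hence the thresholds, depend on $\theta$. Indeed, for $m=1$ the sets $\Omega_{\mu\theta}$ do not change when $\theta$ is decreased. Admissibility is therefore a hypothesis. We need only the following part of it.

**(A3)** For each $\varepsilon\in(0,1)$, the set $\bigcup_{\varepsilon\le\mu\le1}\Omega_{\mu\theta}$ is bounded.

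**(A4)** If $0<\mu<1$ and $G(x,\mu)=0$, then $\nabla G(x,\mu)\ne0$.

**Lemma 1.** *If $\theta$ is admissible, then (A3) and (A4) hold.*

*Proof.* Only (A3) needs proof. Given $\bar\mu\in(0,1]$, choose $a\in\Omega^0_{\bar\mu\theta}$ and an open ball $B\supset\Omega_{\bar\mu\theta}$. For $\mu$ near $\bar\mu$, the connected set $\Omega_{\mu\theta}$ still contains $a$ and misses $\partial B$, so it lies in $B$. Finitely many such neighborhoods cover $[\varepsilon,1]$. □

**Lemma 2.** *Let $x^k\to x^*$ and $t_k\to0^+$. Then $g(x^k,t_k)\to g(x^*)$ and, along a subsequence, $\nabla_xg(x^k,t_k)\to\sum_i\tau_i\nabla g_i(x^*)$. Here $\tau\ge0$, $\sum_i\tau_i=1$, and $\tau_i=0$ whenever $g_i(x^*)<g(x^*)$.*

*Proof.* Use (3). The weights there are positive and sum to $1$, and the $i$th tends to $0$ if $g_i(x^*)<g(x^*)$. □

We quote two standard facts from differential topology.

**Lemma 3** (Sard's theorem and the preimage theorem; see [14, 15]). *Let $D$ be relatively open in $R^n\times(0,1]$, and let $F:D\to R^n$ be $C^2$. For almost all $a\in R^n$, the set $F^{-1}(a)$ is empty or a one-dimensional $C^2$ submanifold with boundary $F^{-1}(a)\cap\{\mu=1\}$.*

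**Lemma 4** (see [15, 16]). *A connected one-dimensional $C^2$ manifold is diffeomorphic to a circle or an interval. If it has exactly one boundary point, it is therefore diffeomorphic to $[0,\infty)$.*

## 3. Main Results

Let $D=\{(x,\mu)\in R^n\times(0,1]:G(x,\mu)<0\}$. The last two rows of (5) say exactly that

$$(x,\mu)\in D,\qquad y=-\frac{\mu\eta}{G(x,\mu)},\qquad z=\frac{h(x)}{\mu}.\tag{6}$$

With these values of $y$ and $z$, the first row says that $F(x,\mu)=x^0$, where

$$F(x,\mu)=x+\frac{1-\mu}{\mu}\,\big[\nabla f(x)+y\nabla G(x,\mu)+\nabla h(x)z\big].\tag{7}$$

So $H^{-1}(0)$ is the graph of (6) over $F^{-1}(x^0)$. The map $F:D\to R^n$ is $C^2$, does not depend on $x^0$, and satisfies $F(x,1)=x$.

**Lemma 5.** *Assume (A3) and (A4). For all $x^0\in\Omega^0_\theta$ and $\varepsilon\in(0,1)$, the set $F^{-1}(x^0)\cap\{\mu\ge\varepsilon\}$ is compact.*

*Proof.* The set is bounded by (A3). Let $(x^k,\mu_k)$ be a sequence in it with limit $(\bar x,\bar\mu)$. Since $F$ is continuous on $D$, it suffices to exclude $G(\bar x,\bar\mu)=0$.

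In that case (6) shows that $y^k\to+\infty$ while $z^k$ stays bounded. Hence

$$v^k:=\nabla G(x^k,\mu_k)+\frac{\nabla f(x^k)+\nabla h(x^k)z^k}{y^k}\longrightarrow\nabla G(\bar x,\bar\mu),$$

and the first row of (5) reads

$$\mu_k(x^k-x^0)+(1-\mu_k)\,y^kv^k=0.\tag{8}$$

If $\bar\mu<1$, then (8) gives $v^k\to0$, contrary to (A4).

If $\bar\mu=1$, then $\phi(\bar x)=0$, and convexity gives $(\bar x-x^0)^T\nabla G(\bar x,1)\ge-\theta\phi(x^0)>0$. Thus $(x^k-x^0)^Tv^k>0$ for large $k$. The left side of (8) then has positive inner product with $x^k-x^0$, a contradiction. □

**Theorem 1.** *Assume (A3) and (A4), as holds for every admissible $\theta$. For almost all $x^0\in\Omega^0_\theta$, the component $\Gamma$ of $H^{-1}(0)$ containing $(w^0,1)$ is a $C^2$ curve $(w(s),\mu(s))$, $0\le s<\infty$, starting at that point, with the following properties.*

*(i) $x(s)\in\Omega^0_{\mu(s)\theta}$ and $y(s)>0$ for all $s$, and $\mu(s)\to0$ as $s\to\infty$.*

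*(ii) If $(x^*,y^*,z^*,0)$ is a limit point of $\Gamma$, then $(x^*,\lambda,z^*)$ solves (2) for some $\lambda$ with $\sum_i\lambda_i=\theta y^*$.*

*Proof.* By Lemma 3, for almost all $x^0\in\Omega_\theta^0$ the set $F^{-1}(x^0)$ is a one-dimensional manifold. Its only boundary point is $(x^0,1)$, because $F(x,1)=x$. By Lemma 4, the component of this point is a copy of $[0,\infty)$, and (6) lifts it to $\Gamma$.

Components are closed, so Lemma 5 shows that $\{s:\mu(s)\ge\varepsilon\}$ is compact for each $\varepsilon\in(0,1)$. Together with (6), this proves (i).

For (ii), take points of $\Gamma$ tending to $(x^*,y^*,z^*,0)$. By Lemma 2, along a subsequence,

$$G(x^k,\mu_k)\to\theta g(x^*),\qquad \nabla G(x^k,\mu_k)\to\theta\sum_i\tau_i\nabla g_i(x^*).\tag{9}$$

Hence $g(x^*)\le0$, and (5) gives in the limit

$$\nabla f(x^*)+\theta y^*\sum_i\tau_i\nabla g_i(x^*)+\nabla h(x^*)z^*=0,\qquad y^*g(x^*)=0,\qquad h(x^*)=0.$$

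Since $\tau_ig_i(x^*)=\tau_ig(x^*)$, this is (2) with $\lambda=\theta y^*\tau$. □

*Remark 1.* The statement in [10] places $x(s)$ in $\Omega_\theta$, while its proof places it in $\Omega_{\mu\theta}$, as we do. By (4), both inclusions hold when $X\subset\Omega_\theta$.

*Remark 2.* The proof also covers $y\in R^m_+$, with one convex $\phi_i$, one $G_i$, and one $\eta_i>0$ for each component. Then (A4) asks that the active gradients $\nabla G_i$ be positively linearly independent on $\Omega_{\mu\theta}$. In Lemma 5, factor out $\sum_iy_i^k$ instead of $y^k$. The inactive multipliers stay bounded, so a subsequence of $v^k$ tends to a convex combination of active gradients, and both contradictions persist. All the $G_i$ have the same limits (9), so (ii) holds with $\sum_iy_i^*$ in place of $y^*$.

This completes the proof of the main theorem. We add two supplements. The first concerns the existence of a limit point, which neither Theorem 1 nor its counterpart in [10] states explicitly.

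**Corollary 1.** *In Theorem 1, suppose also that $X$ is bounded and that the condition in (A2) holds at every point of $X$. (For $l=0$, this follows from (A1) and (A2).) Then $\Gamma$ is bounded, so it has a limit point at $\mu=0$, which yields a solution of (2).*

*Proof.* By (4) and (A3), $x(s)$ is bounded. Suppose that $N_k=\|(y(s_k),z(s_k))\|\to\infty$. Then $s_k\to\infty$, so $\mu(s_k)\to0$. Pass to a subsequence along which $x(s_k)\to x^*$, (9) holds, and $(y(s_k),z(s_k))/N_k\to(\bar y,\bar z)\ne0$. Then $x^*\in X$. Dividing the first two rows of (5) by $N_k$ gives

$$\theta\bar y\sum_i\tau_i\nabla g_i(x^*)+\nabla h(x^*)\bar z=0,\qquad \bar y\,g(x^*)=0.$$

The numbers $\theta\bar y\tau_i$ are nonnegative, vanish outside $I(x^*)$, and sum to $\theta\bar y$. Independence forces $(\bar y,\bar z)=0$, a contradiction. □

The second supplement gives conditions on the unsmoothed data under which a small $\theta$ does suffice.

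**Proposition 1.** *Let $X$ and $\{\phi\le0\}$ be bounded. Suppose that, for each $\mu\in[0,1]$, the system $\mu\phi+(1-\mu)g_i\le0$, $1\le i\le m$, has positively linearly independent active gradients at each solution. Then (A3) and (A4) hold for all sufficiently small $\theta$.*

*Proof.* Inclusion (4) gives (A3). Suppose that (A4) fails at $(x^k,\mu_k)$ for parameters $\theta_k\to0$. By (4), we may assume $(x^k,\mu_k)\to(x^*,\mu)$. Divide $G=0$ and $\nabla G=0$ by $\theta_k$ and apply Lemma 2:

$$\mu\phi(x^*)+(1-\mu)g(x^*)=0,\qquad \sum_i\tau_i\,[\mu\nabla\phi(x^*)+(1-\mu)\nabla g_i(x^*)]=0.$$

Thus $x^*$ solves the system, and each $i$ with $\tau_i>0$ is active. This contradicts independence. □

We now show that (A1) and (A2) alone are insufficient. Both hold in every example below. Each example has $m=1$, so $G=\theta[\mu\phi+(1-\mu)g]$, and $\theta\in(0,1)$ and $\eta>0$ are arbitrary. A *path* means any continuous path in $H^{-1}(0)$ starting at $(w^0,1)$.

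**Example 1 (every starting point fails).** Let $n=1$, $l=0$, $f=x$, $g=x^2-1$, and $\phi=(x-4)^2-1$. Then

$$G(x,\tfrac12)=\theta[(x-2)^2+3]>0.$$

By (6), every path stays in $\mu>\frac12$. Here (A3) holds, so (A4) cannot be dropped.

**Example 2 (no choice of $\phi$ helps).** Let $n=1$, $l=0$, $f=x$, and

$$g=(x-2)(x-3)(2x^2+2x+1).$$

Then $\Omega=[2,3]$, $g(0)=6$, and $g'(0)=7$. Take $x^0=-d$ with $d\ge\max\{1,\sqrt\eta\}$, and any convex $C^3$ function $\phi$ with $\phi(x^0)<0$.

Convexity gives $\phi(0)<d\phi'(0)$, and also $g(0)<dg'(0)$. Hence $G(0,\mu)<d\,\nabla G(0,\mu)$. A solution of (5) with $x=0$ would have $y\nabla G>-\mu\eta/d\ge-\mu d$. Its first row would then be at least

$$(1-\mu)(1-\mu d)+\mu d=1-\mu+\mu^2d>0.$$

So every path stays in $x<0$. On $x\le0$, the function $g$ is positive with quartic growth, and $\phi$ has an affine minorant. Thus $-\phi\le Cg$ there for some $C>0$, and $G<0$ forces $\mu>1/(1+C)$.

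**Example 3 (strictly feasible starting points fail).** Let $n=2$ and $l=0$. In polar coordinates $(r,\alpha)$, put

$$g=(r^2-1)(r^2-4),\qquad \phi=r^2-9,\qquad f=r^4(4\cos\alpha-\sin2\alpha).$$

The function $f$ is $C^3$, being homogeneous of degree $4$ and smooth away from the origin. The annulus $\Omega$ lies inside $\Omega_\theta^0$. Let $x^0$ have polar coordinates $(\rho,\beta)$ with $1<\rho<2$ and $|\beta|<\frac14$.

No solution of (5) has $x=0$, because $\nabla f$ and $\nabla G$ vanish there. So $\alpha$ can be chosen continuously along a path, starting at $\beta$. The inner product of the first row with $(-x_2,x_1)$ gives

$$\mu\rho\sin(\alpha-\beta)=(1-\mu)r^3q(\alpha),\qquad q(\alpha)=3-(2\sin\alpha-1)^2.$$

On $[\beta,\beta+\pi]$ we have $\sin\alpha\ge-\frac14$, so $q\ge\frac34$. Just outside this interval, the left side is negative and the right side is nonnegative. Hence $\alpha$ stays in the interval, and $\mu\rho\ge\frac34(1-\mu)r^3$. If $\mu\to0$ along a sequence on the path, then $r\to0$ and $G\to4\theta>0$, contrary to (6).

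This example also rules out repairing [10] by freezing the parameter in $\tilde g$ at some $\theta_0$ and using a smaller $\theta$ in the homotopy. The resulting $G=\mu\theta\phi+(\theta_0-\mu\theta)g$ is still radial and is positive at $(x,\mu)=(0,0)$, so the same argument applies.

**Example 4 ((A3) cannot be dropped).** Let $n=l=1$, $f=-x^4/4$, $h=x$, and $g=\phi\equiv-1$. Then (A4) holds vacuously. We have $F(0,\mu)=0$, and $F(x,\frac12)=3x-x^3\le2$ for $x\ge0$. So for $x^0>2$, every path stays in $x>0$, $\mu>\frac12$.

**Example 5 (a limit point need not exist).** Let $n=l=1$, $f=0$, $g=\phi=x^2-9$, and $h=4+3x^2-2x^3$. Then $\Omega=\{2\}$, and every $\theta$ is admissible. On $[-1,1]$ we have $h\ge4$, $xh'(x)\ge0$, and $x\nabla G\ge0$.

Let $|x^0|<1$. With $y$ and $z$ given by (6), the product of $x$ and the first row of (5) is positive at $x=\pm1$. Every path therefore stays in $|x|<1$, where $z\ge4/\mu$. So the curve of Theorem 1 is unbounded and has no limit point at $\mu=0$. This refutes Lemma 7 of [10], and shows that $X$ cannot be replaced by $\Omega$ in Corollary 1.

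## 4. Numerical Algorithm

Under (A3) and (A4), and for almost all $x^0\in\Omega_\theta^0$, the curve $\Gamma$ can be traced in the $n+1$ variables $(x,\mu)$. Taking $s$ to be arc length and differentiating $F(x(s),\mu(s))=x^0$ gives

$$F'(x,\mu)\begin{pmatrix}\dot x\\ \dot\mu\end{pmatrix}=0,\qquad \|(\dot x,\dot\mu)\|=1,\qquad (x(0),\mu(0))=(x^0,1),\qquad \dot\mu(0)<0.\tag{10}$$

Predictor-corrector methods [17] apply to (10), and (6) recovers the multipliers. The reduced system may be ill-conditioned for small $\mu$, as penalty formulations often are. One can then return to (5), which describes the same curve. We make no claim about numerical performance.
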